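# Where the Sign Mechanism Stops Being Optimal: Sharp Thresholds for Locally Private Gaussian Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalinin and Steinberger showed that the sign mechanism maximizes the Fisher information about a Gaussian mean under $\epsilon$-local differential privacy when $\epsilon\le1.04$. We prove that it is optimal if and only if $\epsilon\le\epsilon_2$, where $\epsilon_2\in(2.001,2.009)$ solves an explicit equation. We also solve the problem for all larger $\epsilon$. There are thresholds $\epsilon_2<\epsilon_3<\cdots$ such that, between $\epsilon_{k-1}$ and $\epsilon_k$, the essentially unique optimal mechanism is randomized response on $k$ specified intervals.

We then let the standard deviation be unknown as well, and consider sequentially interactive procedures and their worst-case mean squared errors over a compact parameter rectangle. A procedure that is efficient for the mean can estimate the standard deviation at the rate $n^{-1/2}$ if and only if $\epsilon\ge\epsilon_2$. For all sufficiently small $\epsilon$ we find the exact trade-off between the two asymptotic risks. It is attained by dividing the agents between the two parameters.

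## 1 Introduction

Suppose that $n$ agents hold independent observations from $N(\theta,\sigma^2)$. Each agent releases one message, drawn from a Markov kernel $Q$ that satisfies $Q(\cdot|x)\le e^\epsilon Q(\cdot|x')$ for all $x,x'\in\mathbb R$. Let $\mathcal Q_\epsilon$ be the set of these kernels, with arbitrary output spaces. Throughout, $X$ is standard normal with density $\phi$ and distribution function $\Phi$, and
$$\lambda:=\frac1{e^\epsilon-1},\qquad \tau:=\frac{e^\epsilon-1}{e^\epsilon+1}=\frac1{1+2\lambda}.$$
For $Z\sim Q(\cdot|X)$ put
$$A(Z):=\mathbb E[X|Z],\quad B(Z):=\mathbb E[X^2-1|Z],\quad I(Q):=\mathbb E A(Z)^2,\quad J(Q):=\mathbb E B(Z)^2 .$$
The score of a message is the conditional expectation of the original score (Steinberger, 2024, Lemma 3.1). Hence, if $Q$ is applied to the standardized observation, the Fisher informations about $\theta$ and $\sigma$ are $I(Q)/\sigma^2$ and $J(Q)/\sigma^2$. Efficient estimation of the mean thus leads to the problem
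$$I^*:=\sup_{Q\in\mathcal Q_\epsilon}I(Q).\tag{1}$$

Kalinin and Steinberger (2025) proved that the *sign mechanism*, which applies binary randomized response to $\operatorname{sgn}(x)$, solves (1) for $\epsilon\le1.04$. They left open what happens for larger $\epsilon$, and what happens when $\sigma$ is unknown. We show that a single threshold governs both questions.

For $k\ge2$, consider the following system in the unknowns $a_1<\dots<a_k$, where $t_0=-\infty$ and $t_k=\infty$:
$$t_j=\frac{a_j+a_{j+1}}2\quad(1\le j<k),\qquad a_j=\frac{\phi(t_{j-1})-\phi(t_j)}{\lambda+\Phi(t_j)-\Phi(t_{j-1})}\quad(1\le j\le k).\tag{2}$$
Lemma 1 shows that it has exactly one solution, and that this solution is symmetric about zero. Let $Q_k\in\mathcal Q_\epsilon$ be randomized response on the resulting cells:
$$Q_k(\{j\}|x):=\frac{\lambda+\mathbf 1\{t_{j-1}<x\le t_j\}}{1+k\lambda},\qquad j=1,\dots,k .$$
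Thus $Q_2$ is the sign mechanism, and $I(Q_2)=2\tau^2/\pi$. Call $Q$ *equivalent* to $Q_k$ if there is a function $g$ such that $g(Z)\sim Q_k(\cdot|X)$ and $Z$ is conditionally independent of $X$ given $g(Z)$.

**Theorem 1.** *There are numbers $0=\epsilon_1<\epsilon_2<\epsilon_3<\cdots$, tending to infinity, such that for every $k\ge2$ and $\epsilon>0$, the mechanism $Q_k$ solves (1) if and only if $\epsilon_{k-1}\le\epsilon\le\epsilon_k$. If both inequalities are strict, every solution is equivalent to $Q_k$. The number $\epsilon_2$ is the unique root of*
$$\max_{t\ge0}\ \frac{2e^{-t^2}}{(3-\tau)\big(1-\tau(2\Phi(t)-1)\big)}=1,\tag{3}$$
*and $2.001<\epsilon_2<2.009$.*

So the range of optimality of the sign mechanism can be nearly doubled, and cannot be extended further. The discussion section of Kalinin and Steinberger describes the mechanism as suboptimal from $\epsilon=2$ on. This is very close to the truth, although at $\epsilon=2$ it is still the essentially unique optimum.

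Now let both parameters be unknown. A *procedure* consists, for each $n$, of a sequentially interactive protocol and estimators $\hat\theta_n,\hat\sigma_n$ based on its messages. In such a protocol, agent $i$ uses a kernel in $\mathcal Q_\epsilon$ that may depend on the earlier messages, and messages lie in standard Borel spaces. Fix a compact rectangle $K\subset\mathbb R\times(0,\infty)$ with non-empty interior, and define
$$V_\theta:=\limsup_{n\to\infty}\sup_{(\theta,\sigma)\in K}\frac n{\sigma^2}\mathbb E(\hat\theta_n-\theta)^2,\qquad V_\sigma:=\limsup_{n\to\infty}\sup_{(\theta,\sigma)\in K}\frac n{\sigma^2}\mathbb E(\hat\sigma_n-\sigma)^2 .$$

**Theorem 2.** *For every $\epsilon>0$, the minimum of $V_\theta$ over all procedures is $1/I^*$. Moreover:*

*(a) If $\epsilon<\epsilon_2$, then $V_\theta=1/I^*$ implies $V_\sigma=\infty$. More precisely, there are $c_\epsilon,C_\epsilon>0$ such that for all $\delta\in(0,1]$,*
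$$\frac{c_\epsilon}\delta\le\inf\Big\{V_\sigma:\ V_\theta\le\frac{1+\delta}{I^*}\Big\}\le\frac{C_\epsilon}\delta .$$

*(b) If $\epsilon\ge\epsilon_2$, a two-stage procedure has $V_\theta=1/I^*$ and $V_\sigma<\infty$.*

As a nuisance parameter, $\sigma$ therefore costs nothing. Estimating it at the parametric rate forces a loss of efficiency for $\theta$ exactly when $\epsilon<\epsilon_2$.

Under high privacy we can compute this loss. Binary randomized response applied to $\operatorname{sgn}(|x|-t)$ has $I=0$, and for the best $t$ its value of $J$ is
$$J^\circ:=\max_{t>0}\frac{16\tau^2t^2\phi(t)^2}{1-\tau^2(3-4\Phi(t))^2}.\tag{4}$$
We call this the *magnitude mechanism*.

**Theorem 3.** *There is $\bar\epsilon\in(0,\epsilon_2)$ such that for every $\epsilon\le\bar\epsilon$,*
$$\frac{I(Q)}{I^*}+\frac{J(Q)}{J^\circ}\le1\quad\text{for all }Q\in\mathcal Q_\epsilon,\tag{5}$$
*and every procedure satisfies*
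$$\frac1{I^*V_\theta}+\frac1{J^\circ V_\sigma}\le1 .$$
*Every finite pair $(V_\theta,V_\sigma)$ that gives equality is attained by a two-stage procedure in which each second-stage agent uses either the sign or the magnitude mechanism.*

In particular, for $\epsilon\le\bar\epsilon$ the minimum of $V_\theta+V_\sigma$ is $(1/\sqrt{I^*}+1/\sqrt{J^\circ})^2$. Our proof gives no numerical value for $\bar\epsilon$.

### 1.1 Related Literature

Steinberger (2024) identified (1) as the efficiency problem under local privacy and approximated it by the linear program of Kairouz et al. (2016). Kalinin and Steinberger (2025) obtained the range $\epsilon\le1.04$ from a feasible point of the dual program. Amorino and Gloter (2025) proved that a maximizer exists in general regular models and found the asymptotics as $\epsilon\to0$. Amorino and Gloter (2026) constructed asymmetric mechanisms that recover the full information as $\epsilon\to\infty$. Gaboardi et al. (2019) and Joseph et al. (2019) gave rates for Gaussian mean estimation with unknown variance, without sharp constants.

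The form of $Q_k$ is not new. B. Ghazi et al. (2023) proved that randomized response on intervals minimizes squared loss, among other losses, under any finitely supported prior. Since $I(Q)=1-\mathbb E(X-A(Z))^2$, their criterion is the discrete version of (1). E. Ghazi et al. (2026) found the same form in binary testing. Both papers select the intervals by dynamic programming. Theorem 1 adds uniqueness, the monotone sequence of transitions and the location of the first one. We also need a quantitative version of the reduction to intervals, because Theorem 2 depends on the structure of *nearly* optimal mechanisms.

For $\lambda=0$, the system (2) is the Lloyd–Max system of quantization theory. Lemma 1 is a penalized analogue of the uniqueness theorems of Fleischer (1964) and Kieffer (1983). The exchange in Lemma 2 is of the kind used for Monge costs by Aggarwal et al. (1994). We pass from information to risk by the van Trees inequality, as Barnes et al. (2020) do. The two-stage construction adapts those of Steinberger (2024) and Kalinin and Steinberger (2025).

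## 2 Proof of main results

### 2.1 Proof of Theorem 1

We first study a penalized quantization problem. We then bound the information of any mechanism by an average of such problems, and finally follow the best number of cells as $\epsilon$ grows.

#### 2.1.1 A penalized quantization problem

Let $g_x(a):=2ax-a^2=x^2-(x-a)^2$. For $a\in\mathbb R^k$ define
$$H(a):=\mathbb E\max_jg_X(a_j)-\lambda\sum_ja_j^2,\qquad F_k:=\max_{a\in\mathbb R^k}H(a),\qquad I_k:=\frac{F_k}{1+k\lambda}.$$
The maximum exists because $H$ is continuous and $H(a)\le1-\lambda|a|^2$. Note that $F_1=I_1=0$ and that $I_k\to0$ as $k\to\infty$.

**Lemma 1.** *The system (2) has a unique solution $a^{(k)}$. It is symmetric about zero and, up to order, it is the only maximizer of $H$ on $\mathbb R^k$. Moreover, $I(Q_k)=I_k$.*

*Proof.* A maximizer has distinct entries. Indeed, if a value is repeated, move one copy by a small $\delta$ towards zero, or in either direction if the value is zero. The expectation in $H$ increases by at least a constant times $\delta$, while the penalty increases by at most $\lambda\delta^2$.

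Order the entries, and let $p_j$ and $m_j$ be the integrals of $\phi(x)$ and $x\phi(x)$ over the cell of points nearest to $a_j$. Then $\partial H/\partial a_j=2(m_j-(\lambda+p_j)a_j)$. So a maximizer solves (2), and
$$F_k=\sum_j(\lambda+p_j)a_j^2=\sum_ja_jm_j.\tag{6}$$
Under $Q_k$, the output $j$ has probability $(\lambda+p_j)/(1+k\lambda)$ and $A(j)=a_j$. Hence $I(Q_k)=I_k$.

For uniqueness, put $l_j=(a_j-a_{j-1})/2$ and $r_j=(a_{j+1}-a_j)/2$, with $l_1=r_k=\infty$. The equation for $a_j$ in (2) reads
$$\int_{-l_j}^{r_j}y\,e^{-a_jy-y^2/2}\,dy=\frac{\lambda a_j}{\phi(a_j)}.$$
The left side decreases in $a_j$ and $l_j$ and increases in $r_j$. The right side strictly increases in $a_j$. Suppose that $a\ne a'$ are two solutions, and choose $j$ to maximize $|a_j'-a_j|$, say with $a'_j>a_j$. Then $l'_j\ge l_j$ and $r'_j\le r_j$, so the equation cannot hold for both. Symmetry follows because the reflection of a solution is a solution. ∎

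Write $S_k:=|a^{(k)}|^2$.

**Lemma 2.** *For $k\ge2$ we have $F_{k-1}+F_{k+1}<2F_k$, $\ S_k\le S_{k+1}$ and $\lambda S_k\le1/4$.*

*Proof.* Merge two tuples $a,a'$ into one sorted list, keeping multiplicities. Let $a^{\rm o}$ and $a^{\rm e}$ consist of the entries in odd and in even positions. The two entries nearest to any $x$ can be chosen adjacent, so that one lies in $a^{\rm o}$ and the other in $a^{\rm e}$. The total penalty is unchanged. Therefore
$$H(a)+H(a')\le H(a^{\rm o})+H(a^{\rm e}).$$

Applied to maximizers of lengths $k-1$ and $k+1$, this gives $F_{k-1}+F_{k+1}\le2F_k$. Equality would force $a^{\rm o}=a^{\rm e}=a^{(k)}$. This is impossible, since the list contains at least $k+1$ distinct values.

Applied to $a^{(k+1)}$ and $a^{(k)}$, it forces $a^{\rm o}=a^{(k+1)}$ and $a^{\rm e}=a^{(k)}$, so that $a_j^{(k+1)}\le a_j^{(k)}\le a_{j+1}^{(k+1)}$. Match each negative entry of $a^{(k)}$ with its left neighbour, and every other entry with its right neighbour. This matching is injective and does not decrease absolute values, so $S_k\le S_{k+1}$.

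Finally, $\sum_jm_j^2/p_j\le\mathbb EX^2=1$. By (6) and the Cauchy–Schwarz inequality, $F_k^2\le\sum_jp_ja_j^2=F_k-\lambda S_k$. Thus $\lambda S_k\le F_k(1-F_k)\le1/4$. ∎

#### 2.1.2 Bounding an arbitrary mechanism

**Lemma 3.** *For every $Q\in\mathcal Q_\epsilon$ there are a measure $\rho$ of total mass $\kappa\in[1,\infty)$ and a measurable function $b(z,x)\in[0,1]$ such that $\int b(z,x)\rho(dz)=1$ for almost every $x$, and $(Z,X)$ has the law*
$$\frac{\lambda+b(z,x)}{1+\lambda\kappa}\,\rho(dz)\,\phi(x)\,dx .$$

*Proof.* Let $\nu$ be the law of $Z$. By privacy, the joint law has a density $q(z,x)$ with respect to $\nu(dz)\phi(x)dx$. For an interval $U$ with rational endpoints, put $q_U(z)=\mathbb E[q(z,X)|X\in U]$. Averaging the privacy constraint shows that, for almost every $z$, we have $q_U(z)\le e^\epsilon q_{U'}(z)$ for all such $U,U'$. By Lebesgue's differentiation theorem, $\ell:=\inf_Uq_U$ satisfies $0<\ell(z)\le q(z,x)\le e^\epsilon\ell(z)$ almost everywhere.

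Let $L=\int\ell\,d\nu\le1$. If $L<1$, take $b=\lambda(q/\ell-1)$ and $\rho=\ell\nu/(\lambda(1-L))$, so that $1+\lambda\kappa=1/(1-L)$. If $L=1$, then $q=1$ almost everywhere, and we take $b=1$ and $\rho=\nu$. In both cases $\int b\,d\rho=1$, which implies $\kappa\ge1$. ∎

Put $p(z)=\mathbb E\,b(z,X)$ and $m(z)=\mathbb E[b(z,X)X]$. Then $A=m/(\lambda+p)$, so $|A|\le\phi(0)/\lambda$. Let $\alpha:(0,\kappa)\to\mathbb R$ be the non-decreasing rearrangement of $A$ with respect to $\rho$. For $u\in(0,1)$, let $\alpha_u$ be the tuple of all $\alpha(u+j)$ with $j\in\{0,1,\dots\}$ and $u+j<\kappa$. Its length $k(u)$ is $\lfloor\kappa\rfloor$ or $\lceil\kappa\rceil$, and $\int_0^1k(u)\,du=\kappa$.

**Lemma 4.** $\ (1+\lambda\kappa)\,I(Q)\le\int_0^1H(\alpha_u)\,du$.

*Proof.* Since $I(Q)=\mathbb E\,g_X(A(Z))$ and $\mathbb EX=0$,
$$(1+\lambda\kappa)I(Q)=\mathbb E\int b(z,X)\,g_X(A(z))\,\rho(dz)-\lambda\int_0^\kappa\alpha(v)^2dv.\tag{7}$$
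Fix $x$ with $\int b(z,x)\rho(dz)=1$. The superlevel sets of the bounded function $g_x\circ\alpha$ are intervals. Hence there are a level $c$ and an interval $W\subseteq(0,\kappa)$ of length one such that $g_x\circ\alpha\ge c$ on $W$ and $g_x\circ\alpha\le c$ off $W$. It follows that
$$\int b\,g_x(A)\,d\rho\le c+\int(g_x(A)-c)_+\,d\rho=\int_Wg_x(\alpha(v))\,dv\le\int_0^1\max_jg_x(\alpha(u+j))\,du .$$
The last step holds because $W$ contains exactly one point of $u+\mathbb Z$ for almost every $u$. Substituting into (7) proves the claim. ∎

We have $H(\alpha_u)\le(1+\lambda k(u))I_{k(u)}$. So Lemmas 1 and 4 give $I^*=\max_kI_k$, together with the bound
$$(1+\lambda\kappa)\big(I^*-I(Q)\big)\ge\int_0^1\Big[(1+\lambda k(u))\big(I^*-I_{k(u)}\big)+\big(F_{k(u)}-H(\alpha_u)\big)\Big]du,\tag{8}$$
in which both summands are non-negative.

Suppose that only one $k$ maximizes $I_k$ and that $Q$ is optimal. By (8) and Lemma 1, $\alpha_u=a^{(k)}$ for almost every $u$. Thus $\kappa=k$, and $\rho\{A=a_j^{(k)}\}=1$ for each $j$. The right side of (7) can then equal $F_k$ only if, for almost every $x$ in cell $j$, the probability measure $b(\cdot,x)\rho$ is concentrated on $\{A=a^{(k)}_j\}$. Since $b\le1$, the function $b(\cdot,x)$ is then the indicator of that set. So $Q$ is equivalent to $Q_k$.

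#### 2.1.3 The transitions

The difference $I_{k+1}-I_k$ has the sign of $D_k:=(1+k\lambda)(F_{k+1}-F_k)-\lambda F_k$. We have $D_1>0$ and, by Lemma 2,
$$D_{k+1}-D_k=(1+(k+1)\lambda)(F_{k+2}-2F_{k+1}+F_k)<0.\tag{9}$$
We claim that for each $k\ge2$ there is $\epsilon_k>0$ such that $D_k$ has the sign of $\epsilon-\epsilon_k$.

*The case $k=2$.* For any partition of $\mathbb R$ into $k$ cells, the choice $a_j=m_j/(\lambda+p_j)$ shows that $\sum_jm_j^2/(\lambda+p_j)\le F_k$. Equality holds for the cells of $a^{(k)}$, which are symmetric. Hence
$$F_3=\max_{t\ge0}\frac{2\phi(t)^2}{\lambda+\Phi(-t)}.$$
Substituting $\lambda=(1-\tau)/(2\tau)$ and $I_2=2\tau^2/\pi$, we find that $I_3/I_2$ is the left side of (3). This is continuous and strictly increasing in $\tau$. It tends to $2/3$ as $\tau\to0$ and exceeds one for $\tau$ near one. This proves the claim for $k=2$. Section 3 verifies that $2.001<\epsilon_2<2.009$.

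*The case $k\ge3$.* As a function of $\lambda$, $F_k$ is a maximum of affine functions, and its ordered maximizer is unique and locally bounded. It is therefore differentiable with derivative $-S_k$, so
$$\frac{dI_k}{d\lambda}=-\frac{S_k+kI_k}{1+k\lambda}.$$
Consider a point where $D_k=0$. By (9), $I_k=I_{k+1}=I^*$ and $D_2>0$ there. Hence $\epsilon>2$ and $I^*\ge I_2>\frac2\pi\tanh^2(1)>\frac14$. By Lemma 2, at this point,
$$\frac{d}{d\lambda}(I_{k+1}-I_k)=-\frac{(1+k\lambda)(S_{k+1}-S_k)+I^*-\lambda S_k}{(1+k\lambda)(1+(k+1)\lambda)}<0 .$$
All zeros of $I_{k+1}-I_k$ are thus crossed in the same direction, so there is at most one.

For $\epsilon\le\epsilon_2$ we have $D_k<D_2\le0$. On the other hand, $D_k\le0$ implies
$$I^*=\max_{j\le k}I_j\le1-\inf_{a\in\mathbb R^k}\mathbb E\min_j(X-a_j)^2,$$
and this bound is less than one and does not depend on $\epsilon$. Evaluating $H$ on fixed, increasingly fine grids shows that $I^*\to1$ as $\epsilon\to\infty$. So $D_k>0$ for large $\epsilon$, and the claim follows.

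By (9), the $\epsilon_k$ are strictly increasing. They tend to infinity because, for fixed $\epsilon$, we have $I_2>0$ and $I_k\to0$, so that $D_k<0$ for large $k$. Finally, $k$ maximizes $I_k$ exactly when $D_{k-1}\ge0\ge D_k$, and it is the only maximizer when both inequalities are strict. Together with Section 2.1.2, this proves Theorem 1. ∎

### 2.2 Unknown variance: proof of Theorem 2

Call a mechanism with finitely many outputs *symmetric* if an involution $z\mapsto\bar z$ satisfies $Q(\{\bar z\}|-x)=Q(\{z\}|x)$ for almost every $x$. The following lemma is proved in Appendix A.1.

**Lemma 5.** *(i) If $w_1,w_2\ge0$ and $w_1I+w_2J\le1$ on $\mathcal Q_\epsilon$, then every procedure has $w_1/V_\theta+w_2/V_\sigma\le1$.*

*(ii) If $Q\in\mathcal Q_\epsilon$ is symmetric and $I(Q)>0$, a two-stage procedure that uses $Q$ in its second stage has $V_\theta=1/I(Q)$. If $J(Q)>0$, it also has $V_\sigma=1/J(Q)$.*

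The main step is to show that, below $\epsilon_2$, a nearly optimal mechanism carries little information about the scale.

**Lemma 6.** *If $\epsilon<\epsilon_2$, there is $C<\infty$ such that $J(Q)\le C(I^*-I(Q))$ for all $Q\in\mathcal Q_\epsilon$.*

*Proof.* Constants $C$ depend only on $\epsilon$ and may change from line to line. Put $\Delta=I^*-I(Q)$ and $\eta=\min_{k\ne2}(I^*-I_k)>0$. Since $J(Q)\le\mathbb E(X^2-1)^2=2$, we may assume that $\Delta<\eta$. Then (8) rules out $\kappa\ge3$. The set $\{u:k(u)\ne2\}$ therefore has measure $|\kappa-2|$, and (8) gives
$$|\kappa-2|\le C\Delta,\qquad\int_{k(u)=2}\big(F_2-H(\alpha_u)\big)du\le C\Delta.\tag{10}$$

For $d\ge0$ we have $H(c-d,c+d)=2d\,\mathbb E|X-c|-(c^2+d^2)/\tau$. By Lemma 1, the unique maximum is at $c=0$, $d=d_0:=2\tau\phi(0)$. The Hessian there is $\operatorname{diag}(4\tau/\pi-2/\tau,\,-2/\tau)$, which is negative definite. By compactness, $|a-a^{(2)}|^2\le C(F_2-H(a))$ for all ordered pairs $a$ with entries bounded by $\phi(0)/\lambda$.

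So (10) implies $\int(|A|-d_0)^2d\rho\le C\Delta$. The law of $Z$ is at most $\rho$, and $\mathbb EA^2=d_0^2-\Delta$. Expanding the square yields
$$\mathbb E|A(Z)|\ge d_0-C\Delta.\tag{11}$$

Let $U_z$ be the positive half-line if $m(z)\ge0$ and the negative half-line otherwise. Put $h_z=|b(z,\cdot)-\mathbf 1_{U_z}|$. Then
$$R(z):=\mathbb E\big[h_z(X)|X|\big]=\phi(0)-|m(z)| .$$
For every $s>0$ we have $\mathbb Eh_z\le P(|X|\le s)+R/s\le s+R/s$, so $\mathbb Eh_z\le2\sqrt R$. By Cauchy–Schwarz, $\mathbb E[h_zX^2]\le(R\,\mathbb E|X|^3)^{1/2}\le2\sqrt R$. Since $(x^2-1)\phi(x)$ integrates to zero over $U_z$, we obtain $|\mathbb E[b(z,X)(X^2-1)]|\le4\sqrt{R(z)}$. Therefore
$$J(Q)=\int\frac{\big(\mathbb E[b(z,X)(X^2-1)]\big)^2}{(1+\lambda\kappa)(\lambda+p(z))}\,\rho(dz)\le\frac{16}\lambda\Big(\frac{\kappa\,\phi(0)}{1+\lambda\kappa}-\mathbb E|A(Z)|\Big).$$
The first term in the parentheses is Lipschitz in $\kappa$ and equals $d_0$ at $\kappa=2$. Now (10) and (11) finish the proof. ∎

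We can now prove Theorem 2. Lemma 5(i) with $(w_1,w_2)=(1/I^*,0)$ gives $V_\theta\ge1/I^*$. Lemma 5(ii), applied to an optimal $Q_k$, gives equality.

For $k\ge3$, symmetry implies $t_{k-1}>0$, so $\mathbb E[(X^2-1)\mathbf 1\{X>t_{k-1}\}]=t_{k-1}\phi(t_{k-1})>0$. Hence $J(Q_k)>0$. If $\epsilon\ge\epsilon_2$, such a $Q_k$ is optimal, and (b) follows.

If $\epsilon<\epsilon_2$, Lemma 6 says that $I/I^*+J/(CI^*)\le1$. By Lemma 5(i), $V_\theta\le(1+\delta)/I^*$ then implies $1/V_\sigma\le CI^*\delta/(1+\delta)$, also for $\delta=0$. For the upper bound in (a), let each agent choose $Q_2$ with probability $1/(1+\delta)$ and $Q_3$ otherwise, independently of the data, and announce the choice. This mechanism is symmetric, with $I\ge I^*/(1+\delta)$ and $J=\delta J(Q_3)/(1+\delta)$. Lemma 5(ii) completes the proof. ∎

### 2.3 Proof of Theorem 3

It suffices to prove (5). The statements about procedures then follow from Lemma 5, because announced mixtures of the sign and magnitude mechanisms attain $(I,J)=(wI^*,(1-w)J^\circ)$ for every $w\in(0,1)$. We need the following inequality, which is proved in Appendix A.2.

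**Lemma 7.** *Let $T_0(x)=\big(\frac{x}{2\phi(0)},\frac{x^2-1}{4\phi(1)}\big)$. Then $\mathbb E|a\cdot T_0(X)|\le|a|$ for all $a\in\mathbb R^2$, with equality only if $a_1a_2=0$.*

#### 2.3.1 A dual certificate

Assume $\epsilon<\epsilon_2$, so that $\sqrt{I^*}=2\tau\phi(0)$. Let $t$ attain the maximum in (4), and put
$$f_1=\operatorname{sgn}(x),\quad f_2=\operatorname{sgn}(|x|-t),\quad\mu=\mathbb Ef_2=3-4\Phi(t),\quad\omega=\sqrt{1-\tau^2\mu^2},$$
$$T(x)=\tau\Big(\frac x{\sqrt{I^*}},\frac{x^2-1}{\sqrt{J^\circ}}\Big)=\Big(\frac x{2\phi(0)},\frac{\omega(x^2-1)}{4t\phi(t)}\Big).$$
The function $t\phi(t)$ has its unique maximum at $1$. So as $\tau\to0$, we have $t\to1$, and the coefficients of $T$ converge to those of $T_0$. The first-order condition in (4) is
$$\frac{\omega^2(t^2-1)}{4t\phi(t)}=-\tau^2\mu.\tag{12}$$
With $U=\{\frac14\le|x|\le\frac12\}$ and $U'=\{2\le|x|\le3\}$, define
$$\beta:=\tau\Big(\frac{\mathbf 1_U}{P(X\in U)}+\frac{\mathbf 1_{U'}}{P(X\in U')}\Big).$$
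For small $\tau$ we have $\mathbb E\beta=2\tau$ and $\mathbb Ef_1\beta=\mathbb Ef_2\beta=0$. For $a\in\mathbb R^2$ let
$$h_a:=2a\cdot T+\tau(1-|a|^2)-\beta,\qquad\Psi_\tau(a):=\mathbb E|h_a(X)|-1-|a|^2 .$$

We first show that $\Psi_\tau\le0$ implies (5). For every measurable $f$ with $|f|\le1$,
$$\frac{|\mathbb EfT|^2}{1+\tau\mathbb Ef}-(1-\tau\mathbb Ef+\mathbb Ef\beta)=\max_a\big\{\mathbb Efh_a-1-|a|^2\big\}\le\sup_a\Psi_\tau(a).$$
Put $f_z=2b(z,\cdot)-1$ in Lemma 3. The law of $(Z,X)$ becomes $(1+\tau f_z(x))\nu(dz)\phi(x)dx$, where $\nu$ is now a multiple of $\rho$, with total mass $|\nu|$. For almost every $x$, the integral $\int f_z(x)\nu(dz)$ equals the constant $\bar f=(1-|\nu|)/\tau$. If $\Psi_\tau\le0$, it follows that
$$\frac{I(Q)}{I^*}+\frac{J(Q)}{J^\circ}=\int\frac{|\mathbb Ef_zT|^2}{1+\tau\mathbb Ef_z}\,\nu(dz)\le|\nu|-\tau\bar f+2\tau\bar f=1 .$$

#### 2.3.2 Feasibility for small $\epsilon$

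For $f\in\{\pm f_1,\pm f_2\}$ put $a_f=\mathbb EfT/(1+\tau\mathbb Ef)$. Explicitly, $a_{\pm f_1}=(\pm1,0)$ and $a_{\pm f_2}=(0,\pm\omega/(1\pm\tau\mu))$. Using (12), we get
$$h_{a_{\pm f_1}}=\pm\frac x{\phi(0)}-\beta,\qquad h_{a_{\pm f_2}}=\pm\frac{\omega^2(x^2-t^2)}{2t\phi(t)(1\pm\tau\mu)}-\beta .$$
Let $N_f$ be the set of sign changes of $f$, that is, $\{0\}$ or $\{-t,t\}$. The function $\beta$ is $O(\tau)$ and vanishes near $0$ and $\pm1$. So there is a constant $c>0$ such that, for all small $\tau$,
$$f(x)\,h_{a_f}(x)\ge c\operatorname{dist}(x,N_f).\tag{13}$$
In all four cases $|\mathbb EfT|^2=1-\tau^2(\mathbb Ef)^2$ and $\mathbb Ef\beta=0$. Writing $|h_a|=fh_a+2(fh_a)_-$ and completing the square gives
$$\Psi_\tau(a)=-(1+\tau\mathbb Ef)\,|a-a_f|^2+2\,\mathbb E(fh_a)_-.\tag{14}$$
In particular, $\Psi_\tau(a_f)=0$.

Suppose that $\Psi_{\tau_n}(a_n)>0$ along some sequence $\tau_n\to0$. The bound $\mathbb E|h_a|\le C|a|+\tau(3+|a|^2)$ shows that $(a_n)$ is bounded, so we may assume $a_n\to a$. In the limit, $2\mathbb E|a\cdot T_0|\ge1+|a|^2$. By Lemma 7, $a$ is one of $(\pm1,0)$ and $(0,\pm1)$. Choose the corresponding $f$, so that $a_f\to a$, and write $a_n=a_f+r_nv_n$ with $|v_n|=1$ and $0<r_n\to0$. We may assume $v_n\to v$.

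Now $h_{a_n}=h_{a_f}+r_n\chi_n$, where the $\chi_n$ are quadratic polynomials whose coefficients converge to those of $\chi=2v\cdot T_0$. By (13), $fh_{a_n}$ can be negative only where $\operatorname{dist}(x,N_f)\le Cr_n$ or $|x|\ge1/(Cr_n)$. The second region contributes $o(r_n^2)$ to (14), because of the Gaussian tail. In the first region $\beta=0$, and rescaling by $r_n$ around each point of $N_f$ gives
$$\frac{2\,\mathbb E(fh_{a_n})_-}{r_n^2}\longrightarrow\sum_{x_0}\frac{\phi(x_0)\chi(x_0)^2}{|2a\cdot T_0'(x_0)|},$$
where the sum runs over the zeros of $a\cdot T_0$. There are two cases.

- For $a=(\pm1,0)$, the only zero is $0$, and the limit is $v_2^2\,\phi(0)^2/(4\phi(1)^2)\le e/4$.
- For $a=(0,\pm1)$, the zeros are $\pm1$, and the limit is $2v_1^2\,\phi(1)^2/\phi(0)^2\le2/e$.

Both bounds are less than one. So (14) gives $\Psi_{\tau_n}(a_n)<0$ for large $n$, a contradiction. Hence $\Psi_\tau\le0$ for all sufficiently small $\tau$. ∎

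## 3 Numerical evaluation of the first threshold

For $t>0$, the triple $(-2t,0,2t)$ solves (2) exactly when $\lambda=\phi(t)/(2t)-\Phi(-t)$. By Lemma 1 and (6), we then have
$$I_3=\frac{4t\phi(t)}{1+3\lambda},\qquad I_2=\frac2{\pi(1+2\lambda)^2}.$$
No numerical optimization is needed. Evaluating these formulas at two points gives the following rounded values.

| $t$ | $\phi(t)$ | $\Phi(-t)$ | $\lambda$ | $\epsilon$ | $I_2$ | $I_3$ |
|---|---|---|---|---|---|---|
| 0.363 | 0.3735053 | 0.3583024 | 0.156168 | 2.0019 | 0.36965 | 0.36931 |
| 0.364 | 0.3733696 | 0.3579290 | 0.154941 | 2.0088 | 0.37104 | 0.37112 |

Since $I_3/I_2$ is strictly increasing in $\epsilon$, we conclude that $2.001<\epsilon_2<2.009$. Interpolation gives $\epsilon_2\approx2.007$.

## 4 Discussion

The optimal mechanism for a Gaussian mean gains one output at each of the thresholds $\epsilon_k$. The first threshold has an additional statistical meaning. Below it, the optimal message contains no information about $\sigma$, and obtaining such information costs a proportional amount of information about $\theta$. From $\epsilon_2$ on, an optimal message is informative about both parameters.

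Two questions remain open. We have not determined the largest $\bar\epsilon$ for which Theorem 3 holds, nor the exact boundary of the attainable pairs $(V_\theta,V_\sigma)$ beyond it. The rearrangement in Lemma 4 uses the order of the real line, so it does not apply directly to the two-dimensional score in these problems.

## A Appendix

### A.1 Proof of Lemma 5

#### A.1.1 The lower bound

We use the van Trees inequality (Gill and Levit, 1995). For a smooth scalar model with Fisher information $\mathcal I$, and a smooth compactly supported prior density $\pi$, it states that the Bayes mean squared error is at least $\big(\int\mathcal I\pi+\int\pi'^2/\pi\big)^{-1}$. The model of the messages is smooth, because its density is the integral of a Gaussian density against a function with values in $[e^{-n\epsilon},e^{n\epsilon}]$.

Let $s$ be either score of one observation. Given $Z_1,\dots,Z_i$, the later messages are independent of $X_i$. So the score of all the messages is $\sum_i\mathbb E[s(X_i)|Z_1,\dots,Z_i]$. Its terms are martingale differences, because $X_i$ is independent of the earlier messages. Their conditional second moments are $I(Q)/\sigma^2$ or $J(Q)/\sigma^2$, where $Q\in\mathcal Q_\epsilon$ is the kernel of agent $i$ composed with $x\mapsto\theta+\sigma x$. Hence the two Fisher informations are $n\,i_n/\sigma^2$ and $n\,j_n/\sigma^2$, where $w_1i_n+w_2j_n\le1$ at every $(\theta,\sigma)$.

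Fix $\eta>0$. Take a smooth product prior $\pi$ with finite Fisher informations, supported in a part of $K$ where $\sigma_0\le\sigma\le(1+\eta)\sigma_0$ for some $\sigma_0$. Let $V_{\theta,n}$ and $V_{\sigma,n}$ be the suprema in the definitions of $V_\theta$ and $V_\sigma$. Apply the van Trees inequality in one coordinate, and average over the other using Jensen's inequality. This gives
$$\frac1{V_{\theta,n}}\le(1+\eta)^2\int i_n\,d\pi+O(1/n),\qquad\frac1{V_{\sigma,n}}\le(1+\eta)^2\int j_n\,d\pi+O(1/n).$$
Add these with the weights $w_1,w_2$, let $n\to\infty$, and then let $\eta\to0$.

#### A.1.2 The two-stage procedure

In the first stage, two groups of $\lfloor n^{3/4}\rfloor$ agents apply the sign mechanism to $X_i$ and to $X_i-1$, respectively. Their averages give unbiased estimates of $u_0=\Phi(-\theta/\sigma)$ and $u_1=\Phi((1-\theta)/\sigma)$. The map $(\theta,\sigma)\mapsto(u_0,u_1)$ is a diffeomorphism onto $\{0<u_0<u_1<1\}$. Invert it to obtain $(\tilde\theta,\tilde\sigma)$. If the result is undefined or lies outside $[-n,n]\times(0,n]$, use $(0,1)$ instead. By Hoeffding's inequality, the event
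$$G=\{|\tilde\theta-\theta|+|\tilde\sigma-\sigma|\le n^{-1/3}\}$$
has probability at least $1-C\exp(-cn^{1/12})$, uniformly on $K$.

The remaining $n-o(n)$ agents apply $Q$ to $(X_i-\tilde\theta)/\tilde\sigma$. Let $\bar A$ and $\bar B$ be the averages of $A(Z_i)$ and $B(Z_i)$ over these agents, and set
$$\hat\theta_n=\tilde\theta+\tilde\sigma\frac{\bar A}{I(Q)},\qquad\hat\sigma_n=\tilde\sigma+\tilde\sigma\frac{\bar B}{J(Q)},$$
with $\hat\sigma_n=\tilde\sigma$ if $J(Q)=0$.

Given the first stage, the inputs of $Q$ are independent $N(u,(1+v)^2)$ variables, where $u=(\theta-\tilde\theta)/\tilde\sigma$ and $v=\sigma/\tilde\sigma-1$. The finitely many output probabilities are smooth in $(u,v)$, with score $(A,B)$ at the origin. Symmetry gives $A(\bar z)=-A(z)$ and $B(\bar z)=B(z)$, so $\mathbb E[AB]=0$ at the origin. Taylor expansion therefore yields
$$\mathbb E_{u,v}A=I(Q)u+O(u^2+v^2),\qquad\mathbb E_{u,v}B=J(Q)v+O(u^2+v^2).$$
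The variances of $A$ and $B$ are $I(Q)+O(|u|+|v|)$ and $J(Q)+O(|u|+|v|)$.

On $G$, the error $\hat\theta_n-\theta=\tilde\sigma(\bar A/I(Q)-u)$ thus has conditional bias $O(n^{-2/3})$ and conditional variance $(1+o(1))\sigma^2/(nI(Q))$, uniformly on $K$. Off $G$ the error is $O(n)$, so this event contributes $o(1/n)$ to the risk. Hence $V_\theta=1/I(Q)$. If $J(Q)>0$, the same argument applied to $\hat\sigma_n-\sigma=\tilde\sigma(\bar B/J(Q)-v)$ gives $V_\sigma=1/J(Q)$. ∎

### A.2 Proof of Lemma 7

Equality holds on the axes, since $\mathbb E|X|=2\phi(0)$ and $\mathbb E|X^2-1|=4\phi(1)$. Off the axes, by homogeneity and symmetry, we may take $a=(2\phi(0)u,\,4\phi(1))$ with $u=1/r-r$ and $0<r<1$. Then $a\cdot T_0(x)=x^2+ux-1$ has the roots $r$ and $-1/r$. An antiderivative of $(x^2+ux-1)\phi(x)$ is $-(x+u)\phi(x)$, so
$$\mathbb E|a\cdot T_0|=2\big(\phi(r)/r+r\phi(1/r)\big).$$
Put $s=r^2$, $d=(s+1/s)/2-1>0$ and $\ell(s)=(1-e^{-s})/s=\int_0^1e^{-sx}dx$. Expanding the squares gives
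$$\Gamma:=\frac{|a|^2-(\mathbb E|a\cdot T_0|)^2}{4\phi(0)^2}=\ell(s)+\ell(1/s)-2e^{-1-d}-2+\frac4e .$$

*The case $d\ge1/2$.* From $e^{-s}\le1/(1+s)$ we get $\ell(s)\ge1/(1+s)$, and therefore $\ell(s)+\ell(1/s)\ge1$. Hence $\Gamma\ge4/e-1-2e^{-3/2}>0.02$.

*The case $0<d<1/2$.* Convexity of $\ell$, used twice, gives
$$\ell(s)+\ell(1/s)\ge2\ell(1+d)\ge2\Big(1-\frac1e-d\Big(1-\frac2e\Big)\Big).$$
Since $1-e^{-d}\ge3d/4$ and $e<11/4$, we conclude that
$$\Gamma\ge\frac2e(1-e^{-d})-2d\Big(1-\frac2e\Big)\ge2d\Big(\frac{11}{4e}-1\Big)>0.\qquad∎$$
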